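# A Direct Convergence Proof for Explicit Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit Gradient Learning (EGL) minimizes a black-box function by fitting a model of its gradient and descending along that model. For sampling radius $\varepsilon$ and step size $\alpha$, its main theorem guarantees a decrease of $2.25\,\varepsilon^2/\alpha$ per step until the gradient norm falls to $5\varepsilon/\alpha$. The known proofs first establish a quadratic upper bound on the objective and then rework it to account for the model error. Here we prove the theorem in one stage, by integrating the slope of the objective along the step. The proof uses no auxiliary lemma and no convexity, and it gives the constant $4$. We also reduce the accuracy guarantee for the learned model to one triangle inequality, which closes a gap in the original argument.

## 1 Introduction

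When one tunes a simulator, a controller or a training procedure, the objective can often be evaluated but not differentiated. Black-Box Optimization (BBO) methods for such tasks must infer a search direction from function values. The EGL method of Sinay et al. (2020) trains a neural network to predict differences of nearby values, and uses the network's output as a gradient. Its main theorem (their Theorem 2) shows that descent along an accurate model converges. A supporting result (their Theorem 1) shows that a well-trained model is accurate.

**Related Work** Gradient descent with errors is a classical subject; see Bertsekas & Tsitsiklis (2000) and the survey of Berahas et al. (2026). The shortest routes to the EGL theorem that we know come from this literature. One is the inequality of Friedlander & Schmidt (2012, Eq. (2.3)). The other, which is the closest to our work, is due to Khanh et al. (2023, Eq. (3.15)). It measures the error relative to the approximate gradient, an idea of Carter (1991) that we also use. Both routes, like the original proof, start from the descent lemma.

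Another line of work bounds the gradient error of linear interpolation and regression models (Conn et al., 2008; Audet & Hare, 2017). Sinay et al. adapt it to gradient models that vary with the point, and Kfir et al. (2025) study weighted and second-order variants. Our accuracy proof starts from the usual least-squares comparison between the fitted model and the true gradient, which Sinay et al. also use for the mean-gradient.

**Our contribution** We prove the convergence theorem directly from the fundamental theorem of calculus. The whole proof is about as long as the standard proof of the descent lemma alone. The one-step inequality that we reach is already in Khanh et al.; our contribution is its shorter derivation. Since the best earlier arguments are themselves short, the saving over them is modest: one stage instead of two.

The saving is larger in the supporting accuracy analysis. One short argument replaces the four separate ones that Sinay et al. give for interpolation, regression, the mean-gradient and the perturbed mean-gradient.

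Section 2 fixes the setting, and Section 3 examines the earlier proofs. Section 4 states the results, and Section 5 concludes. Complete proofs appear in the Appendix. The proof of the main theorem, in Sec. A.2, can be read on its own.

## 2 Background

Throughout, $\Omega\subseteq\mathbb R^n$ is convex, and $f$ is differentiable on $\Omega$ with

$$\|\nabla f(u)-\nabla f(v)\|\le\kappa_f\|u-v\|\qquad(u,v\in\Omega).$$

As in the original proof, the optimal value $f^*=\inf_\Omega f$ is finite, and all samples and iterates lie in $\Omega$. We do not assume that $f$ is convex.

At a candidate $x_k$, EGL samples $f$ in a convex set $V_\varepsilon(x_k)\subseteq\Omega$ that contains $x_k$ and lies within distance $\varepsilon>0$ of it. It fits a model $g_\varepsilon$ and sets

$$x_{k+1}=x_k-\alpha g_\varepsilon(x_k).$$

The model is *controllably accurate*, with constant $\kappa_g$, if at every iterate

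$$\|g_\varepsilon(x_k)-\nabla f(x_k)\|\le\kappa_g\varepsilon. \tag{1}$$

Algorithm 1 shrinks both $\alpha$ and $\varepsilon$ whenever a step gains too little.

> **Algorithm 1: Convergent EGL (Sinay et al., 2020)**
>
> **Input:** $x_0$; initial values $\alpha=\alpha_0$ and $\varepsilon=\varepsilon_0$; factors $\gamma_\alpha,\gamma_\varepsilon\in(0,1)$; tolerance $\bar\varepsilon\in(0,\varepsilon_0]$.
>
> **Repeat** until $\varepsilon<\bar\varepsilon$:
> 1. Fit $g_\varepsilon$ on $V_\varepsilon(x_k)$ and set $x_{k+1}=x_k-\alpha g_\varepsilon(x_k)$.
> 2. If $f(x_k)-f(x_{k+1})<2.25\,\varepsilon^2/\alpha$, replace $(\alpha,\varepsilon)$ by $(\gamma_\alpha\alpha,\ \gamma_\alpha\gamma_\varepsilon\varepsilon)$.
> 3. Increase $k$ by one.
>
> **Return** the last iterate.

## 3 Motivation

We first describe the detour that the earlier proofs share. We then give two examples that bear on how the results must be stated and proved.

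### 3.1 The Two-Stage Argument

Write $a=\nabla f(x)$ and $g=g_\varepsilon(x)$, and let $\alpha\kappa_f\le1$. The first stage is the descent lemma. One integrates the gradient along the step, compares it with $a$, and applies the Cauchy–Schwarz inequality to obtain

$$f(x)-f(x-\alpha g)\ \ge\ \alpha\, g\cdot a-\tfrac\alpha2\|g\|^2 .$$

The second stage removes the mixed term $g\cdot a$.

- Sinay et al. substitute $g=a+(g-a)$, expand, and bound each cross term. In their last display the coefficient $1/100$ should be $1/50$, so the calculation yields the constant $2$ rather than $2.25$.
- Friedlander and Schmidt make the same expansion and cancel the cross terms, which leaves $\frac\alpha2(\|a\|^2-\|g-a\|^2)$. This yields the constant $12$, larger than ours.
- Khanh et al. add and subtract $g$ and apply Cauchy–Schwarz a second time, which leaves $\frac\alpha2\|g\|^2-\alpha\|g\|\|g-a\|$. This yields the constant $4$.

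The mixed term appears only because the first stage uses $a$ as its reference vector, while the step is taken along $g$. If the gradient along the step is compared with $g$ from the start, the term never arises. The model error then enters through a triangle inequality, and the integral gives the final bound.

### 3.2 Illustrative Examples

**(a) The threshold.** Item 1 of the original theorem is printed with the condition $\varepsilon\le\|\nabla f(x)\|/(5\alpha)$. Its proof and item 2 use the threshold $\|\nabla f(x)\|\ge5\varepsilon/\alpha$, and so do we.

The printed condition is a misprint. For $\alpha\ge1$ it implies ours, while for $\alpha<1$ it can make the claim false. Take $f(x)=x^2/2$ with the exact gradient, $\kappa_f=\kappa_g=\varepsilon=1$, $\alpha=1/2$ and $x=5/2$. The printed condition holds, yet the promised decrease $4.5$ exceeds $f(x)-f^*=3.125$.

**(b) Lower loss need not mean lower error.** The original accuracy proof asserts that a model with lower loss than the best constant model is at least as accurate at some sample point.

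Take $f(x)=\sin^2(\pi x/2)$ with samples $-1,0,1$. The best constant is $0$, which equals $f'$ at all three samples, and its sum of squared residuals over all ordered pairs is $4$. The model $h(x)=(2x+1)/10$ has the smaller sum $0.85+2.02+0.85=3.72$, but it is wrong at every sample. Our proof does not use this assertion.

## 4 Analysis

We follow the order in which EGL operates, treating first the fitted model and then the descent.

### 4.1 Accuracy of the Learned Model

Let $(u,v)$ be a random pair of points in $V=V_\varepsilon(x_k)$, and write $|Z|_2=(\mathbb E Z^2)^{1/2}$. A model $h:V\to\mathbb R^n$ has the residual

$$R_h=(v-u)\cdot h(u)-f(v)+f(u)$$

and the loss $|R_h|_2^2$. We identify a vector with the corresponding constant model.

**Definition 1 (poised pair).** For $\sigma>0$, the pair is *$\sigma$-poised* if $|(v-u)\cdot w|_2\ge\sigma\varepsilon\|w\|$ for all $w\in\mathbb R^n$.

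The number $\sigma$ describes the shape of the sampling pattern. It does not change when the pattern and $\varepsilon$ are scaled together.

**Theorem 1 (controllable accuracy).** *Let the pair be $\sigma$-poised. Let $h$ be $\kappa_h$-Lipschitz on $V$, with loss no greater than that of any constant model. Then for all $x\in V$,*

$$\|h(x)-\nabla f(x)\|\le\kappa_g\varepsilon,\qquad \kappa_g=\frac{4(\kappa_h+2\kappa_f)}{\sigma}.$$

Drawing the pair from a finite sample gives Theorem 1 of Sinay et al., including the interpolation case $m=n+1$.

**Corollary 1 (regression).** *Let $z_1,\dots,z_m\in V$. Let the matrix $X$ have rows $z_j-z_i$, and let the vector $\delta$ have the corresponding entries $f(z_j)-f(z_i)$, over all ordered pairs $(i,j)$. Suppose that $X$ has rank $n$.*

*Then $g^{MSE}=(X^TX)^{-1}X^T\delta$ is the unique minimizer of $\|Xg-\delta\|^2$. Every $\kappa_h$-Lipschitz model whose loss on these pairs is at most that of $g^{MSE}$ satisfies the bound of Theorem 1 with $\sigma=s_{\min}(X)/(m\varepsilon)$, where $s_{\min}$ is the least singular value.*

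In particular, this covers a loss minimizer in any family of Lipschitz networks that contains the constant models.

Next, let $V=x_k+\varepsilon K$, where $K$ is a convex subset of the unit ball that contains $0$ and has nonempty interior. Let $v$ be uniform on $V$. The *mean-gradient* is the best constant model when $u=x_k$. The *perturbed mean-gradient* is the best constant model when $u$ is independent of $v$ and uniform on a ball around $x_k$ inside $V$.

**Corollary 2 (mean-gradients).** *Both vectors lie within $8\kappa_f\varepsilon/\sigma$ of $\nabla f(x_k)$, where $\sigma^2>0$ is the least eigenvalue of the covariance matrix of the uniform distribution on $K$.*

### 4.2 Convergence of EGL

While the gradient is large, the model error is at most a quarter of the model's norm. The objective therefore starts to fall at no less than $3/4$ of the rate that the model predicts. After a fraction $t$ of the step, this ratio is still at least $3/4-t$. Its average over the step is thus at least $1/4$, which gives the main theorem.

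**Theorem 2 (convergence).** *Suppose that (1) holds and that $0<\alpha\le\min(1/\kappa_g,1/\kappa_f)$. For fixed $\alpha$ and $\varepsilon$, the iteration $x_{k+1}=x_k-\alpha g_\varepsilon(x_k)$ has the following properties.*

1. *If $\|\nabla f(x_k)\|\ge5\varepsilon/\alpha$, then $f(x_{k+1})\le f(x_k)-4\varepsilon^2/\alpha$.*
2. *Some index $k\le\alpha\,(f(x_0)-f^*)/(4\varepsilon^2)$ satisfies $\|\nabla f(x_k)\|<5\varepsilon/\alpha$.*

Since $4>2.25$, this contains Theorem 2 of Sinay et al. for the full range of step sizes. It also yields their claim about the adaptive algorithm.

**Corollary 3.** *Suppose that (1) holds with a single constant $\kappa_g$ for all radii used by Algorithm 1. Then the algorithm terminates, and the gradient at its output tends to zero as $\bar\varepsilon\to0$. If $f$ is convex, every accumulation point in $\Omega$ of these outputs is a global minimizer.*

Theorem 1 supplies such a $\kappa_g$ whenever its hypotheses hold at all iterations with common values of $\sigma$ and $\kappa_h$.

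## 5 Conclusions

The convergence theorem for EGL follows from one integral, once the gradient along the step is compared directly with the model. The accuracy of the model follows from one triangle inequality, once the loss is read as a squared norm. As in the original analysis, we assume that training reaches a loss no worse than that of the best constant model. The results do not cover sampling with fewer than $n+1$ points, since such a sample cannot be poised.

## A Theoretical Analysis

### A.1 Accuracy of the Learned Model

**Proof of Theorem 1.** Fix $x\in V$ and consider the constant model $a=\nabla f(x)$. By the definition of the residual,

$$(v-u)\cdot(h(x)-a)=(v-u)\cdot(h(x)-h(u))+R_h-R_a .$$

Since $V$ has diameter at most $2\varepsilon$, the first term on the right is at most $4\kappa_h\varepsilon^2$ in absolute value. By the mean value theorem, $R_a=(v-u)\cdot(\nabla f(x)-\nabla f(\xi))$ for some $\xi\in V$, so $|R_a|\le4\kappa_f\varepsilon^2$. By hypothesis, $|R_h|_2\le|R_a|_2$. Poisedness and the triangle inequality now give

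$$\sigma\varepsilon\,\|h(x)-a\|\ \le\ |(v-u)\cdot(h(x)-a)|_2\ \le\ 4(\kappa_h+2\kappa_f)\,\varepsilon^2. \qquad\blacksquare$$

**Proof of Corollary 1.** The matrix $X^TX$ is positive definite, so $\|Xg-\delta\|^2$ is minimized exactly at the solution of $X^TXg=X^T\delta$. Let $(u,v)$ be uniform on the $m^2$ ordered pairs. Then

$$|(v-u)\cdot w|_2=\|Xw\|/m\ \ge\ s_{\min}(X)\|w\|/m,$$

and Theorem 1 applies. $\blacksquare$

**Proof of Corollary 2.** In both cases $u$ and $v$ are independent, so

$$\mathbb E\big((v-u)\cdot w\big)^2\ \ge\ \operatorname{Var}(v\cdot w)\ \ge\ \sigma^2\varepsilon^2\|w\|^2 .$$

Here $\sigma>0$ because $K$ has nonempty interior. The loss of a constant model is therefore a quadratic with positive definite Hessian, and it has a unique minimizer. Apply Theorem 1 with $\kappa_h=0$. $\blacksquare$

### A.2 Convergence Analysis

**Proof of Theorem 2.** Write $x=x_k$ and $g=g_\varepsilon(x_k)$, and suppose that $\|\nabla f(x)\|\ge5\varepsilon/\alpha$. The error $\|\nabla f(x)-g\|$ is at most $\kappa_g\varepsilon\le\varepsilon/\alpha$. Hence $\|g\|\ge4\varepsilon/\alpha$, and the error is at most $\|g\|/4$. Moving from $x$ to $x-t\alpha g$ changes the gradient by at most $\kappa_f t\alpha\|g\|\le t\|g\|$, so

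$$\|\nabla f(x-t\alpha g)-g\|\le\left(\tfrac14+t\right)\|g\|\qquad(0\le t\le1).$$

By the fundamental theorem of calculus and Cauchy–Schwarz,

$$f(x)-f(x-\alpha g)=\alpha\int_0^1 g\cdot\nabla f(x-t\alpha g)\,dt\ \ge\ \alpha\|g\|^2\int_0^1\left(\tfrac34-t\right)dt=\frac{\alpha\|g\|^2}{4}\ \ge\ \frac{4\varepsilon^2}{\alpha}.$$

This is item 1. If its hypothesis holds at $x_0,\dots,x_{N-1}$, then $4N\varepsilon^2/\alpha\le f(x_0)-f^*$, which gives item 2. $\blacksquare$

**Proof of Corollary 3.** After $s$ reductions the parameters are $\alpha_s=\gamma_\alpha^s\alpha_0$ and $\varepsilon_s=(\gamma_\alpha\gamma_\varepsilon)^s\varepsilon_0$. Until the next reduction, every step lowers $f$ by at least $2.25\,\varepsilon_s^2/\alpha_s$. Since $f^*$ is finite, that reduction comes after finitely many steps. As $\varepsilon_s\to0$, the algorithm terminates.

Its last step, from $x_k$ to $x_{k+1}$, triggers a reduction. This step uses $(\alpha_s,\varepsilon_s)$, where $s$ is the largest integer with $\varepsilon_s\ge\bar\varepsilon$. As $\bar\varepsilon\to0$ we have $s\to\infty$, so eventually $\alpha_s\le\min(1/\kappa_g,1/\kappa_f)$. Item 1 of Theorem 2 then forces $\|\nabla f(x_k)\|<5\varepsilon_s/\alpha_s$, and (1) gives $\|g_{\varepsilon_s}(x_k)\|<6\varepsilon_s/\alpha_s$. Therefore

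$$\|\nabla f(x_{k+1})\|\le\|\nabla f(x_k)\|+\kappa_f\alpha_s\|g_{\varepsilon_s}(x_k)\|<\frac{11\,\varepsilon_s}{\alpha_s}=\frac{11\,\varepsilon_0}{\alpha_0}\,\gamma_\varepsilon^s\ \longrightarrow\ 0 .$$

By continuity, the gradient vanishes at every accumulation point of the outputs that lies in $\Omega$. For convex $f$, such a point is a global minimizer. $\blacksquare$
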